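# Choice Functions for Deterministic Two-Player Games: The Cost of Safe Search Is Set by the Number of Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-agent problem, exact online search over a monotonic choice function does at least as well as every policy that the choice function allows. In two-player games this fails. Minimax search of any fixed depth of at least two can lose to its own base policy, even with a perfect model and exact self-play values. We determine the cost of restoring the guarantee in deterministic zero-sum games of perfect information.

Call a search safe if, from every position, it does not lose a two-game match with colors swapped to any rival allowed by the choice function. The search sees the whole history but is not told where the match began. Suppose the game has $m$ outcomes and length $H$, and a monotonic choice function allows each player at most $N$ plays against any fixed opponent. We give a safe search that uses at most $mN^m(H+1)^{m-1}$ queries per move.

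The power $m$ is necessary. Suppose rivals may depart from the base policy $K$ times, with $W$ alternatives per position. For fixed $m$ and $K$, the optimal cost over all adaptive and randomized searches is $\Theta(H^{mK-1}W^{mK})$. When the number of outcomes is unbounded, safe search is PSPACE-hard already for $K=1$.

## 1 Introduction

A learned policy is often deployed together with a search that is meant to correct its mistakes. Issakkimuthu, Fern and Tadepalli [6] asked when such a search is safe, meaning that it is no worse than the policy at any state. They described a search by its *choice function*, which lists the actions expanded at each tree node. For Markov decision processes they proved that consistency with the base policy and a monotonicity condition suffice. With exact leaf values, their proof also shows that the search attains the value of the best plan in its tree.

Their motivating examples, backgammon rollouts [16] and AlphaZero [14], are two-player games, which that theory does not cover. In a game, the usual test of improvement is a head-to-head match. This raises the question of whether some affordable search is guaranteed to pass that test from every position, against the base policy and all the alternatives that it considers.

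We answer this question for deterministic games of perfect information. The answer depends on the number $m$ of possible outcomes, a quantity that plays no role in the single-agent theory.

1. **Every monotonic choice function has a safe search.** Its cost is the $m$-th power of the number of plays allowed to one player, times a polynomial in the game length (Theorem 1). For example, any $n$ deterministic engines for a win/draw/loss game can be merged into one that loses a match to none of them, with $O(n^3H^2)$ queries per move.
2. **The power $m$ cannot be lowered.** For limited discrepancy choice functions we prove matching upper and lower bounds (Theorems 2 and 3). The lower bound covers all stationary algorithms, and it survives a small tolerated loss.
3. **With numerical scores, safety is PSPACE-hard.** This holds against a single discrepancy and against a pool of two policies (Theorem 4). The single-agent versions of both problems are solved by rollouts.

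The extra cost comes from bluffing. A search that is safe at every position must respect a threat even when the rival has already used up its discrepancies. The rival can exploit this, so the search must anticipate the bluff, which in turn makes earlier bluffs credible. Each further outcome supports one more layer of this reasoning.

## 2 Related Work

Single-agent improvement guarantees go back to policy rollout [1, 16]. Policy switching [2] improves on several base policies at once, and limited discrepancy search (LDS) [5] explores the paths that rarely disagree with a base policy. We take choice functions, monotonicity and the requirement of safety at all states from [6]. Later work designs search-based improvement operators around estimated action values [3, 11]. Regularized search in games has been studied for value estimation [4] and evaluated empirically in matches against the base policy [7]. These works do not give match guarantees against a class of rivals.

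The closest earlier work on games is by King, Fern and Hostetler [8]. They showed that repeatedly switching to the minimax member of a policy set can perform arbitrarily badly. They proposed a modified rule that, under certain conditions, is no worse than the minimax fixed member. Our criterion is a match from every position, and we study its optimal cost.

Search pathology [9] concerns the amplification of evaluation errors by minimax backups. Our lower bounds hold even though the base policy's values are exact.

Some of our tools have precedents. For two outcomes, our limited discrepancy search maximizes the number of opposing deviations that it can survive, as resilient controllers do [10]. The forced concessions in our hard games unravel backwards, as in the centipede game [12]. The final counting step of the lower bound is a standard argument for randomized AND–OR evaluation [13].

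## 3 Problem Setup

A *game* is a finite tree of depth at most $H$, whose nodes are called positions. A position therefore determines its history. Each non-terminal position belongs to Max or Min and has at most $W+1$ children, where $W\ge1$. Each terminal position pays Max an amount in $\{0,\dots,m-1\}$, where $m\ge2$.

A *policy* selects a child at every non-terminal position, for both players. We write $V^{\mu,\sigma}(s)$ for the expected payoff from $s$ when Max follows $\mu$ and Min follows $\sigma$. The base policy $\pi$ is deterministic, and $V^\pi=V^{\pi,\pi}$ is its self-play value. A move other than $\pi(s)$ is a *discrepancy*.

**Online search.** A *query* at a position returns its owner, the names of its children, the base move and the exact value $V^\pi$. When there are several base policies, it returns all of their moves.

A *stationary search* is any algorithm that receives a position, makes queries and returns a move. It may choose its queries adaptively, and it may use random bits drawn afresh at each call. It thus defines a possibly randomized policy $\pi'$. Its *cost* is the worst-case expected number of queries per call.

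**Matches.** A match between $\pi'$ and a rival $\sigma$ at $s$ consists of two games from $s$ with colors swapped. We say that $\pi'$ *does not lose* if
$$V^{\pi',\sigma}(s)\ \ge\ V^{\sigma,\pi'}(s).$$
If Min never has a choice, this reads $V^{\pi'}(s)\ge V^\sigma(s)$, the comparison used in [6]. Perfect play loses no match.

**Counter-example.** Consider minimax search of depth $D\ge2$ with $V^\pi$ at the leaves. At the root, Max's base move ends the game with payoff 2. Max's other move leads through $D$ forced moves to a Max position $c$. At $c$, Max can end the game with payoff 1 or make the base move to a Min position. There the base move pays 3 and the other move pays 0.

At the root the search sees the value 3 and leaves the base policy. At $c$ it sees the threat of 0 and settles for 1. So it scores 1 as Max against $\pi$, while $\pi$ scores 2 as Max against it. The search loses the match, although its choice function satisfies both conditions of [6].

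The example also explains why the colors must be swapped. The one-sided requirement $V^{\pi',\pi}\ge V^\pi$ is violated at $c$ even by perfect play.

## 4 Choice Functions for Games

### 4.1 Rivals and Safety

A *path* is a downward sequence of positions, possibly with no moves. A *play* is a path that ends at a terminal position. For a path $p$ with at least one move, $\lrcorner p$ denotes $p$ without its first position.

A *choice function* $\psi$ assigns to each path a subset of the children of its last position. We assume that $\psi(p)$ can be computed from the query answers along $p$. A path $(s_0,\dots,s_k)$ is *allowed for a player* if $s_{t+1}\in\psi(s_0,\dots,s_t)$ whenever that player owns $s_t$, for $t<k$. The other player's moves are unrestricted. We require $\psi(p)\neq\emptyset$ whenever $p$ ends at a non-terminal position and is allowed for its owner.

As in [6], $\psi$ is *monotonic* if $\psi(p)\subseteq\psi(\lrcorner p)$ for all $p$. Every subpath of an allowed path is then allowed.

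A *$\psi$-rival at $s$* is a deterministic policy $\sigma$ such that every path from $s$ on which a player follows $\sigma$ is allowed for that player. Rivals know the game and have unlimited computation. Taking extrema over the $\psi$-rivals at $s$, define
$$X(s)=\min_\sigma V^{\pi',\sigma}(s),\qquad Y(s)=\max_\sigma V^{\sigma,\pi'}(s).$$
A search is **$\psi$-safe** if $X(s)\ge Y(s)$ at every position of every game. A rival's behavior in the two colors can be chosen independently, so this says exactly that the search loses no match to a $\psi$-rival. The search is $\psi$-safe *with tolerance $\epsilon$* if $X\ge Y-\epsilon$ everywhere.

We measure $\psi$ by its *size* $N$. This is the maximum number of plays allowed for one player, from one starting position, against one fixed deterministic policy of the other player.

### 4.2 Examples

The following choice functions are all monotonic. In each, $s$ is the last position of $p$.

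**Depth-limited lookahead.** Let $\psi(p)$ contain all children if $p$ has fewer than $D$ moves, and only $\pi(s)$ otherwise. If the players alternate, then $N\le(W+1)^{\lceil D/2\rceil}$.

**Policy pools.** Given deterministic policies $\pi_1,\dots,\pi_n$, let $\psi(p)$ contain $\pi_k(s)$ for each $\pi_k$ that agrees with all moves made on $p$ by the owner of $s$. Every pool member is a rival, as is a policy that uses different members for the two colors. Here $N\le n$.

**Limited discrepancy search.** For $K\ge1$, let $\psi_K(p)$ contain all children if the owner of $s$ has made fewer than $K$ discrepancies on $p$, and only $\pi(s)$ otherwise. Here $N\le(eHW/K)^K$ for $K\le H$. We abbreviate $\psi_K$-safe to *$K$-safe*.

## 5 Performance Guarantee

**Theorem 1.** *For every monotonic choice function $\psi$ of size $N$, there is a deterministic stationary search that is $\psi$-safe on games with $m$ outcomes and has cost at most $mN^m(H+1)^{m-1}$.*

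Applied to pools, this gives a version of policy switching for games.

**Corollary 1.** *Given $n$ deterministic policies for a game with $m$ outcomes, a stationary search of cost at most $mn^m(H+1)^{m-1}$ loses a match to none of them, from any position.*

### 5.1 Proof of Theorem 1

Proofs omitted from the main text appear in the appendix.

The search cannot tell where the match began, so it must keep every promise that it might have made earlier. These promises could conflict: pursuing a promised win might endanger a promised draw. We prevent this by making the promise of a higher outcome hold against a stronger opponent. All promises then lie on one chain, and it is enough to keep the strongest.

Call a path *$j$-allowed* for a player if it is a concatenation of $j$ paths allowed for that player, some possibly without moves. Call an ancestor $a$ of $s$ *live* if the path $[a,s]$ from $a$ to $s$ is allowed for Min. We count $s$ as a live ancestor of itself.

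For live $a$ and $\theta\in\{1,\dots,m-1\}$, let $\Gamma(s;\theta,a)$ be the tree of all paths $p$ from $s$ such that

- $p$ is $(m-\theta)$-allowed for Max, and
- $[a,s]$ followed by $p$ is $\theta$-allowed for Min.

Every non-terminal node of this tree has a child, because the mover can extend the last of its allowed pieces. The tree therefore has a minimax value. We say that the *claim* $C(\theta,a)$ holds at $s$ if this value is at least $\theta$. Order the claims first by $\theta$ and then by the depth of $a$.

**Lemma 1.** *At every position, each claim implies all earlier claims.*

**The search.** At a Max position $s$, find the last claim $C(\theta,a)$ that holds and make an optimal move in $\Gamma(s;\theta,a)$. If no claim holds, make any move. At a Min position, apply the same rule to the *mirror game*, in which the players are exchanged and each payoff $z$ becomes $m-1-z$.

**Lemma 2.** *If $C(\theta,a)$ holds at $a$, then $X(a)\ge\theta$.*

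**Lemma 3.** *Each tree $\Gamma(s;\theta,a)$ is contained in $\Gamma(s;\theta,s)$, which has at most $N^m(H+1)^{m-1}$ nodes.*

*Proof of Theorem 1.* Fix $s$ and $\theta$. In $\Gamma(s;\theta,s)$, Max has $m-\theta$ allowed pieces and Min has $\theta$. The mirror claim with threshold $m-\theta$ and ancestor $s$ concerns this same tree, and it asserts that the value is at most $\theta-1$. Hence exactly one of the two claims holds. Lemma 2 and its mirror image give
$$X(s)\ge\theta\quad\text{or}\quad Y(s)\le\theta-1. \tag{1}$$
Both $X(s)$ and $Y(s)$ lie in $\{0,\dots,m-1\}$. If $X(s)<Y(s)$, then $\theta=Y(s)$ contradicts (1). So the search is safe.

By Lemma 3, it suffices to query the $m-1$ trees $\Gamma(s;\theta,s)$ and the at most $H$ proper ancestors of $s$. This gives the cost bound. ∎

### 5.2 Non-Stationary Search

The dependence on $m$ disappears if the search may be tailored to the start of the match.

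**Proposition 1.** *For arbitrary real payoffs, a search that is told the starting position $a$ can avoid losing to every $\psi$-rival at $a$ using at most $N^2(H+1)$ queries.*

*Proof.* Solve the tree of paths from $a$ that are allowed for both players, and play optimally within it. If its value is $w$, then $X(a)\ge w\ge Y(a)$. The tree has at most $N^2$ leaves, by the product bound in the proof of Lemma 3. ∎

This procedure defines a different policy for each starting position. A policy improvement operator in the sense of [6] must produce one policy that is safe everywhere. The next section shows that this requirement raises the exponent from 2 to $m$.

## 6 Limited Discrepancy Choice Functions

Throughout this section, $d=mK-1$.

**Theorem 2.** *If $H\ge d$, there is a deterministic $K$-safe stationary search of cost at most $5W(eHW/d)^d$. It does not use the history of the position.*

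**Theorem 3.** *If $H\ge8mK$, every $K$-safe stationary search has cost at least*
$$\frac W8\left(\frac{HW}{5d}\right)^{d}.$$
*Let $r=\lceil\log_3(4m)\rceil$. If $H\ge8mKr$, every stationary search that is $K$-safe with tolerance $1/4$ has cost at least $\frac W8\left(\frac{HW}{5dr}\right)^{d}$.*

For fixed $m$ and $K$, the optimal cost is therefore $\Theta(H^{mK-1}W^{mK})$. Against one discrepancy it is $\Theta(HW^2)$ for win/loss games and $\Theta(H^2W^3)$ once draws are possible. Letting $W$ grow shows that the power $m$ in Theorem 1 is optimal. Taking $K=W=1$ and $m=\lfloor H/16\rfloor$ gives a lower bound of $2^{\Omega(H)}$.

**Corollary 2.** *Consider deterministic games with arbitrary payoffs in $[0,1]$. Fix $K$, $W$ and $0<\epsilon\le1/4$. As $H\to\infty$, the optimal cost of a stationary search that is $K$-safe with tolerance $\epsilon$ is $H^{\Theta(K/\epsilon)}$.*

*Proof.* For the upper bound, divide $[0,1]$ into $m=\lceil1/\epsilon\rceil$ equal intervals, treat these as outcomes and apply Theorem 2. For the lower bound, take $m=\lfloor1/(4\epsilon)\rfloor+1$ in Theorem 3 and divide all payoffs by $m-1$. ∎

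### 6.1 Proof of Theorem 2

Let $v_{i,j}(s)$ be the minimax value when Max has $i$ discrepancies left and Min has $j$. It equals the payoff at a terminal position. At a Max position,
$$v_{i,j}(s)=\max\Big\{v_{i,j}(\pi(s)),\ \max_{s'\ne\pi(s)}v_{i-1,j}(s')\Big\},$$
where $s'$ ranges over children and the second term is omitted if $i=0$. Min positions are symmetric. We have $v_{0,0}=V^\pi$. By backward induction, $v_{i,j}$ is nondecreasing in $i$ and nonincreasing in $j$.

For $1\le\theta\le m-1$ and $(\theta-1)K\le j\le\theta K$, define the claim
$$E(\theta,j):\qquad v_{(m-\theta)K,\;j}(s)\ge\theta .$$
Order these claims by $\theta$ and then by $j$. By monotonicity of $v$, each implies its predecessor.

**Lemma 4.** *At a Max position $s$, at most $5W(eHW/d)^d$ queries suffice to find a child that satisfies every claim holding at $s$.*

The search makes this move at Max positions and the mirror move at Min positions.

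*Proof of Theorem 2.* Suppose $E(\theta,\theta K)$ holds at the start of a match and the search plays Max. Its own moves preserve all claims. So do Min's base moves, by the recursion for $v$. A discrepancy by Min turns $E(\theta,j)$ into $E(\theta,j-1)$. A rival makes at most $K$ discrepancies, so $E(\theta,(\theta-1)K)$ holds at the terminal position. Hence $X\ge\theta$ at the start.

The negation of $E(\theta,\theta K)$ is the mirror claim $E(m-\theta,(m-\theta)K)$, which gives $Y\le\theta-1$. Thus (1) holds for every $\theta$, and safety follows as before. ∎

### 6.2 Proof of Theorem 3

We prove both statements together. For the first, put $\epsilon=0$ and $r=1$. For the second, put $\epsilon=1/4$ and $r=\lceil\log_3(4m)\rceil$. Let
$$L=\Big\lfloor\frac{H}{2mKr}\Big\rfloor,\qquad B=(LW)^K .$$
Then $L\ge4$. Since $mK\le2d$, we also have $L\ge H/(5dr)$.

**Blocks.** A *corridor* is a sequence of $L$ positions of one player, joined by base moves, with $W$ discrepancies at each position. The base move from its last position is its *default*.

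A *block* starts with a corridor. Each discrepancy of that corridor leads to a new corridor of the same player, and so on, for $K$ layers. The discrepancies of the last layer are the block's $B$ *exits*, indexed by $[B]=\{1,\dots,B\}$. The owner can reach any exit with exactly $K$ discrepancies.

**The games.** Fix a table $h:[B]^{m-1}\times[B]\to\{0,m-1\}$. For $\alpha\in[B]^t$, define a game $G_t(\alpha)$ as follows.

- $G_{m-1}(\alpha)$ is a Min block. Its defaults pay $m-1$, and its exit $b$ is a terminal position paying $h(\alpha,b)$.
- For $1\le t\le m-2$, the game $G_t(\alpha)$ contains $r$ *offers* and starts at the first. An offer is a Min position with two moves. *Accepting* is a discrepancy and ends the game with payoff $t$. *Declining* is the base move and enters a Max block, whose exit $b$ leads to a copy of $G_{t+1}(\alpha b)$. The default of that block's first corridor leads to the next offer, if there is one. All other defaults pay 0.
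- The whole game $G_0$ is a Max block whose exit $b$ leads to $G_1(b)$. Its defaults pay 0.

Each of the $m$ stages has length at most $r(KL+1)\le2rKL$, so the depth is at most $H$. Base moves never lead to an exit. Hence only the exits of Min blocks have query answers that depend on $h$, and each reveals one entry.

Call a row $\alpha^*\in[B]^{m-1}$ *sound* if $h(\alpha^*,\cdot)$ contains no zero. Fix a search $\pi'$ that is $K$-safe with tolerance $\epsilon$. The next lemma shows that a sound row can be turned into a bluff that needs no discrepancies at all.

**Lemma 5.** *Let $\alpha$ be the prefix of length $t$ of a sound row, where $1\le t\le m-1$. At the root of every copy of $G_t(\alpha)$, we have $V^{\pi,\pi'}\ge t-\frac14$.*

*Proof.* We use downward induction on $t$. For $t=m-1$, every terminal position pays $m-1$.

Let $t\le m-2$, and let $c$ be any of the $r$ offers of $G_t(\alpha)$. A rival playing Min can accept, so $X(c)\le t$. Let $q$ be the probability that the search declines at $c$. A rival playing Max from $c$ can spend its $K$ discrepancies on the exit toward the sound row and then follow $\pi$. By induction,
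$$Y(c)\ \ge\ (1-q)\,t+q\left(t+\tfrac34\right).$$
Safety at $c$ gives $q\le4\epsilon/3$.

Now let Max follow $\pi$ from the root of $G_t(\alpha)$. It meets the $r$ offers in turn and receives $t$ unless all are declined. These decisions are independent, so its expected payoff is at least $t\big(1-(4\epsilon/3)^r\big)$. This is at least $t-\frac14$ for both choices of $(\epsilon,r)$. ∎

**Lemma 6.** *Suppose each row of a table with $B$ columns has exactly one zero, placed independently and uniformly. If a randomized algorithm probes $T$ entries and finds $F$ zeros, then $\mathbb E[T]\ge\frac B2\,\mathbb E[F]$.*

*Proof of Theorem 3.* Suppose first that $\alpha^*$ is the only sound row. A rival playing Max from the root of $G_0$ can take exit $\alpha^*_1$ and then follow $\pi$. Lemma 5 gives $Y\ge3/4$ at the root, and so $X\ge1/2$.

Consider the following rival for Min. In $G_1(\alpha_1^*)$ it accepts the first offer, giving payoff 1. (If $m=2$ there is no offer, and the payoff is 1 anyway.) Elsewhere it declines all offers, and it takes a zero exit if a Min block is reached.

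Against this rival, Max scores 1 if it takes exit $\alpha_1^*$ and 0 otherwise. So the search takes that exit with probability at least $1/2$. In particular, with probability at least $1/2$ it leaves the first corridor of $G_0$ by the discrepancy leading toward $\alpha^*$.

Let $\mathcal A$ be the algorithm that calls the search at successive positions of this corridor and outputs the first discrepancy played, if any. If the search has cost $Q$, then $\mathcal A$ makes at most $LQ$ queries in expectation, on every table.

Draw a table $h_0$ as in Lemma 6, with $M=B^{m-1}$ rows. Draw a row $\alpha^*$ independently and uniformly, and obtain $h_1$ by replacing its zero with $m-1$. Run $\mathcal A$ on both tables with the same random bits, and let $F$ be the number of zeros found in $h_0$.

The two runs agree unless the run on $h_0$ finds the zero of row $\alpha^*$. That event has probability $\mathbb E[F]/M$. The output on $h_0$ is independent of $\alpha^*$, so it leads toward $\alpha^*$ with probability at most $1/(LW)\le1/4$. Therefore
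$$\frac12\ \le\ \frac{\mathbb E[F]}{M}+\frac14 .$$
Lemma 6 now gives $LQ\ge BM/8=(LW)^{mK}/8$. Hence $Q\ge\frac W8(LW)^d$, and $L\ge H/(5dr)$ completes the proof. ∎

## 7 Games with Numerical Scores

Theorem 3 treats the game as a black box. When the number of outcomes is unbounded, the problem remains hard even if the search can read the rules. We use the PSPACE-completeness of deciding whether a quantified Boolean formula is true [15].

**Theorem 4.** *Let $\psi$ be either $\psi_1$ or the choice function of a pool of two policies. Given a quantified Boolean formula with $n$ variables whose first quantifier is existential, one can construct in polynomial time the rules of a game such that:*

- *the game has two moves per non-terminal position, length at most $3n$, and integer payoffs of absolute value at most $2n+1$;*
- *its rules and base policies can be evaluated in polynomial time;*
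- *the root move of every deterministic policy that is $\psi$-safe at all positions determines whether the formula is true.*

*Proof.* For each variable $t=1,\dots,n$, the game has an offer, then a choice of the variable's value, and then a second offer. The choice belongs to Max if the variable is existential and to Min if it is universal. Both offers belong to the other player, who may accept and end the game by paying the chooser. The price is $2t-1$ at the first offer and $2t$ at the second. If all offers are declined, Max receives $2n+1$ when the assignment satisfies the formula and $-(2n+1)$ otherwise.

The base policy $\pi_0$ chooses 0 and declines offers. In the pool case, the second policy $\pi_1$ chooses 1 and accepts offers. Call a position *true* if the remaining quantified formula is true.

We show by backward induction that a safe policy accepts every Min offer at a true position $c$. Let the price be $z$. A rival can accept, so $X(c)\le z$. Suppose the policy declines. There are two cases.

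- If $c$ is a first offer, a rival playing Max chooses a value that keeps the position true. This takes at most one discrepancy, or the appropriate pool member. The next position is a true Min offer with a higher price.
- If $c$ is a second offer, the rival follows $\pi_0$. Before the next Min offer or the end of the game, Max only declines offers and only universal variables are set. The position therefore stays true.

By induction, the rival receives more than $z$ in both cases. Then $Y(c)>X(c)$, a contradiction. Symmetrically, the policy accepts every Max offer at a false position.

The root is a Min offer of price 1. If the formula is true, the policy accepts it. If the formula is false, let a rival play $\pi_0$ as Min. Only existential variables are set before the first Max offer or the end of the game, so the position stays false and the payoff is negative. Hence $Y\le X<0$ at the root, and the policy declines. ∎

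For these games, Proposition 1 gives a polynomial-time search that is safe from any one starting position. The hardness therefore comes from requiring safety at all positions.

The scores can also be encoded as winning probabilities of a final coin flip. Theorem 4 thus applies to win/loss games that have a single chance move at the end.

## 8 Summary

We have extended the choice function framework to deterministic two-player games, with matches as the test of improvement. Monotonicity still yields a safe search, but the tree must be enlarged to the $m$-th power of the number of plays allowed to one player. For limited discrepancy rivals and fixed $m$ and $K$, the resulting cost is optimal up to a constant factor among all stationary searches. With numerical scores or chance moves, exact safety is PSPACE-hard.

We have not determined the optimal dependence on $H$ for policy pools and depth-limited rivals. Our upper bounds also assume an exact model and no chance moves.

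## Appendix: Omitted Proofs

Two observations are used repeatedly.

**(S)** A subpath of a $j$-allowed path is $j$-allowed. This follows by applying monotonicity of $\psi$ to each piece.

**(M)** Each tree $\Gamma$ is specified by one family of paths for each player. Each family is closed under taking prefixes and under appending a move of the other player. Enlarging Max's family or shrinking Min's cannot lower the value. Indeed, Max's old optimal strategy remains legal, and Min has no new replies to it.

**Proof of Lemma 1.** Let $a$ and $a'$ be live, with $a'$ deeper than $a$. By (S), a continuation that is $\theta$-allowed for Min when counted from $a$ is also $\theta$-allowed when counted from $a'$. By (M), $C(\theta,a')$ implies $C(\theta,a)$.

Now let $\theta\ge2$ and let $a$ be live. If $p$ is $(\theta-1)$-allowed for Min, then $[a,s]$ followed by $p$ is $\theta$-allowed, because $[a,s]$ is a single allowed piece. Passing from $\Gamma(s;\theta,a)$ to $\Gamma(s;\theta-1,s)$ therefore shrinks Min's family and enlarges Max's. By (M), $C(\theta,a)$ implies $C(\theta-1,s)$, the last claim with threshold $\theta-1$. ∎

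**Proof of Lemma 2.** Let the search play Max against a $\psi$-rival at $a$. Then $a$ stays live throughout the game. We show that $C(\theta,a)$ holds at every position reached. At the terminal position, this says that the payoff is at least $\theta$.

Suppose that $s'$ is a child of $s$ in $\Gamma(s;\theta',a')$ and that $a'$ is live at $s'$. Compare the subtree rooted at $s'$ with $\Gamma(s';\theta',a')$. Min's family is the same in both. By (S), Max's family is at least as large in the latter. So if the subtree has value at least $\theta'$, then $C(\theta',a')$ holds at $s'$.

At a Min position, the rival's move belongs to $\Gamma(s;\theta,a)$. It therefore leads to a subtree of value at least $\theta$, and $C(\theta,a)$ persists.

At a Max position, the search moves optimally for a claim $C(\theta',a')$ that holds and is no earlier than $C(\theta,a)$. A move by Max leaves both $a$ and $a'$ live. Thus $C(\theta',a')$ holds at the child, and Lemma 1 gives $C(\theta,a)$ there. ∎

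**Proof of Lemma 3.** The containment follows from (S).

For the size we use a standard product bound. In any game tree, let $n_+$ be the largest number of leaves reachable against a fixed strategy of Min. Let $n_-$ be the largest number reachable against a fixed strategy of Max. Then the tree has at most $n_+n_-$ leaves. Indeed, at a Max node with children $c$, induction bounds the number of leaves by
$$\sum_c n_+(c)\,n_-(c)\ \le\ \Big(\sum_c n_+(c)\Big)\max_c n_-(c)\ =\ n_+n_-,$$
and Min nodes are symmetric.

Against a fixed opponent, a player has at most $N^j(H+1)^{j-1}$ plays that are $j$-allowed. To see this, note that each of the first $j-1$ pieces is a prefix of an allowed play. Given its starting position, it has at most $N(H+1)$ possibilities. The last piece has at most $N$.

Apply this with $j=m-\theta$ for Max and $j=\theta$ for Min. The tree $\Gamma(s;\theta,s)$ has at most $N^m(H+1)^{m-2}$ leaves, and hence at most $N^m(H+1)^{m-1}$ nodes. ∎

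**Proof of Lemma 4.** Say that a child $s'\ne\pi(s)$ *supports* $E(\theta,j)$ if $v_{(m-\theta)K-1,\,j}(s')\ge\theta$. A child satisfies every claim that it supports. A claim holds at $s$ exactly when it holds at $\pi(s)$ or some child supports it.

If no claim is supported, play $\pi(s)$. Otherwise let $E^*$ be the last supported claim, and let $s^*$ support it. If $E^*$ is the last claim of all, play $s^*$.

In the remaining case, let $E^+$ be the successor of $E^*$. The successor of $E(\theta,\theta K)$ is $E(\theta+1,\theta K)$. So at least one of $E^*$ and $E^+$ has indices satisfying $j<\theta K$. Call that claim $E^\circ$, and test it at $\pi(s)$.

- If $E^\circ$ holds at $\pi(s)$, play $\pi(s)$. The claim $E^*$ and all earlier claims hold there. Any later claim that holds at $s$ is unsupported, so it also holds at $\pi(s)$.
- If $E^\circ$ fails at $\pi(s)$, play $s^*$. The claim $E^+$ fails at $\pi(s)$ and is unsupported, so it fails at $s$, as do all later claims. The claim $E^*$ and all earlier claims hold at $s^*$.

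Every test evaluates some $v_{i,j}$ with $i+j\le d$ at a child of $s$. To compute all these values at one child, explore the paths with at most $d$ discrepancies. Stop immediately after the $d$-th discrepancy, where the query supplies $v_{0,0}=V^\pi$.

For $k<d$, the number of explored paths with exactly $k$ discrepancies is at most
$$\sum_{t<H}\binom tkW^k=\binom H{k+1}W^k .$$
At most $\binom HdW^d$ paths end with the $d$-th discrepancy. The total is at most
$$2W^d\sum_{k\le d}\binom Hk\ \le\ 2(eHW/d)^d .$$
There are at most $W+1$ children, so the number of queries is at most $1+2(W+1)(eHW/d)^d\le5W(eHW/d)^d$. ∎

**Proof of Lemma 6.** Fix a row, and condition on all other rows and on the random bits. As long as no zero has been found in this row, the algorithm probes its distinct entries in a fixed order, up to some number $q\le B$ of them.

The algorithm finds the row's zero with probability $q/B$. For $i\le q$, it makes the $i$-th of these probes with probability at least $1-(i-1)/B$. The expected number of probes in the row is therefore at least
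$$q-\frac{q(q-1)}{2B}\ \ge\ \frac q2\ =\ \frac B2\cdot\frac qB .$$
Taking expectations and summing over the rows proves the lemma. ∎
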